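# Minimax Estimation of the Spectral Epidemic Threshold in Noisy Contact Networks with Sparse False Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reciprocal of the largest adjacency eigenvalue $\lambda$ is the standard epidemic threshold of a contact network. We study how accurately $\lambda$ can be estimated when, independently across pairs, true edges are missed with probability $\beta$ and false edges are recorded with probability $\alpha$, where $\alpha+\beta$ is bounded away from one. For every network on $n$ vertices, a randomized polynomial-time estimator based on one observed network and known $\beta$ has error $O(\sqrt{\log n}+n\alpha)$ at any fixed confidence level. Nothing is assumed about degrees, rank, eigenvectors or spectral gaps. For fixed $\beta>0$ and $n\alpha=O(\sqrt{\log n})$ this rate is minimax optimal, whereas any rescaling of the observed eigenvalue can be wrong by order $\sqrt n$. With $m$ replicates and no false edges, the minimax rate is $\sqrt{\beta^m\log n}$ as long as this is at least one. When both error rates are unknown, three replicates give the rate $\sqrt{\log n}$, provided that the expected number of false edges is at most a constant times the number of true edges and the average degree is $O(n^{2/3})$.

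*Keywords:* Epidemic threshold; Noisy network; Spectral radius; Minimax rate.

## 1 Introduction

Whether an infection can persist depends on who is in contact with whom. Network-based epidemic models usually summarize this dependence by the spectral radius $\lambda$, the largest eigenvalue of the adjacency matrix (Pastor-Satorras et al., 2015). Contact networks come from surveys and sensors, which miss some contacts and invent others. The threshold computed from the data is therefore not the threshold of the population.

Li, Sussman and Kolaczyk (2020) studied this problem for the branching factor $\kappa$, which approximates $\lambda$ in some configuration models. They showed that noise biases $\kappa$ in inhomogeneous networks. Because $\kappa$ is a function of two small subgraph counts, they could remove the bias using three replicates and the moment method of Chang, Kolaczyk and Yao (2022). In general, however, $\kappa$ can be far from $\lambda$. This leaves the question of whether the threshold itself can be recovered, without a model for the network.

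The available general bounds do not settle this question. Weyl's inequality and sharp norm estimates (Bandeira and van Handel, 2016) show that the top eigenvalue of the centered and rescaled observed matrix has error $O(\sqrt{d_{\max}+n\alpha}+\sqrt{\log n})$, where $d_{\max}$ is the maximum degree. But $\lambda$ is itself of order $\sqrt{d_{\max}}$ in many networks with hubs, including a wide range of power-law models (Chung, Lu and Vu, 2003). There the bound does not even give consistency. Spectral denoising (Balachandran, Airoldi and Kolaczyk, 2013) likewise controls a summary statistic through the error of the whole matrix.

Sharper results use structure. Khetan and Oh (2019) estimate spectral moments from sampled entries by weighting closed walks with inverse probabilities. Their guarantees concern incoherent low-rank matrices, and their fast algorithms cover walks of length at most seven. Chen, Cheng and Fan (2021) and Bordenave, Coste and Nadakuditi (2023) showed that asymmetry removes much of the bias of eigenvalues, again for low-rank signals with spread-out eigenvectors. For the related problem of random sparsification, Steier (2026) improves on norm bounds when there is a spectral gap and a delocalized top eigenvector, and leaves the localized case open.

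We show that, when false edges are sparse, the minimax error over all networks is of order $\sqrt{\log n}$ and is attained in polynomial time. The error does not grow with the degrees or with $\lambda$. The estimator builds on the two ideas just mentioned, inverse-probability weighting of walks and asymmetry. The main new ingredient is a lower-tail bound for weighted counts of walks of length about $\lambda\sqrt{\log n}$, valid on every graph.

Section 2 describes the model. Section 3 treats the bias of the observed spectral radius and gives the lower bound. Section 4 presents the estimator and its guarantees, and Section 5 discusses their limits. The proofs are in Supplements A–D.

## 2 Background

### 2.1 Noise model

Let $G=(V,E)$ be a fixed simple graph on $n\ge3$ known vertices, with adjacency matrix $A$, average degree $\bar d$ and set of non-edges $E^c$. We observe a graph $\tilde G$ with adjacency matrix $\tilde A$, or several independent replicates of it. The noise model is that of Balachandran, Kolaczyk and Viles (2017).

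**Assumption 1 (Independent noise with constant rates).** The variables $\tilde A_{xy}$, $x<y$, are independent. They equal one with probability $q=1-\beta$ on $E$ and with probability $\alpha$ on $E^c$.

**Assumption 2 (Informative observations).** $\alpha+\beta\le\beta_0$ for a known constant $\beta_0<1$.

A third assumption is used only when the error rates are unknown.

**Assumption 3 (Few false edges).** $|E|\le|E^c|$, and $\alpha|E^c|\le b_0|E|$ for a constant $b_0$.

**Remark 1.** The noise is *edge unbiased* if $\alpha|E^c|=\beta|E|$. Li et al. (2020) analyze the bias of $\kappa$ under this condition, with $\bar d$ of order $\log n$ or $n^a$, $a<1$. Assumption 3 then holds for large $n$, and $\alpha=O(\bar d/n)$.

### 2.2 The spectral radius in network-based epidemic models

Write $\lambda(F)$ for the largest adjacency eigenvalue of a graph $F$, with $\lambda(\emptyset)=0$, and put $\lambda=\lambda(G)$.

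**Definition 1.** The *spectral epidemic threshold* of $G$ is $1/\lambda$.

This is the critical ratio of infection rate to recovery rate in the mean-field susceptible-infectious-susceptible model. Below it, the stochastic epidemic dies out quickly on every graph (Ganesh, Massoulié and Towsley, 2005). The branching factor is $\kappa=\sum_x d_x^2/\sum_x d_x$, where $d_x$ is the degree of $x$. For a star with $d$ leaves, $\kappa=(d+1)/2$ while $\lambda=\sqrt d$.

We call $a_n$ the *minimax rate* if two things hold. Some estimator of $\lambda$ has error $O_P(a_n)$ uniformly over $G$. And every estimator, on some $G$, has error at least a constant times $a_n$ with probability bounded away from zero.

## 3 Bias of the observed spectral radius and limits to estimation

### 3.1 Bias of the observed spectral radius

Fix $\beta>0$ and let $\alpha=O(1/n)$, so that false edges change the spectral radius by $O_P(\sqrt{\log n})$ (see Supplement C.2). Consider a star on $n$ vertices, and a clique on $\lceil\sqrt n\rceil$ vertices padded with isolated vertices. Both have $\lambda\sim\sqrt n$.

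The star retains about $qn$ leaves, so $\lambda(\tilde G)/\lambda\to\sqrt q$ in probability. Every vertex of the clique retains about $q\sqrt n$ neighbors, so $\lambda(\tilde G)/\lambda\to q$. The bias thus depends on the unknown shape of the network. Any correction factor depending only on $n,\alpha,\beta$ leaves an error of order at least $\sqrt n$ on one of the two graphs.

### 3.2 A lower bound for all estimators

Some error is unavoidable, because one slightly larger hub can hide among many others.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, suppose that $m$ replicates are observed and that $\beta^m\log n\ge1$. Let $d$ be an integer with $\beta^{-m}\log n\le d\le\sqrt n$. All of these parameters may depend on $n$. There is a family of forests on $n$ vertices, all with the same number of edges and with $\sqrt{2d}\le\lambda\le\sqrt{3d}$, on which every estimator satisfies*
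$$\max_G\ \mathbb P\Big(|\hat\lambda-\lambda|\ge\tfrac1{30}\sqrt{\beta^m\log n}\Big)\ge\tfrac12-o(1)\qquad(n\to\infty),$$
*even if $\alpha$ and $\beta$ are known.*

Since the forests have equally many edges, the bound also applies to edge-unbiased noise.

## 4 Estimator for the true spectral radius

### 4.1 One observed network

A walk $w=(w_0,\dots,w_k)$ has length $|w|=k$ and *steps* $(w_{i-1},w_i)$. Let $E(w)$ be its set of distinct undirected edges. When $\alpha=0$, the statistic
$$Z_k=\sum_{w\text{ in }\tilde G,\ |w|=k}q^{-|E(w)|}\tag{4.1}$$
is unbiased for the number of walks of length $k$ in $G$. That number lies between $\lambda^k$ and $n\lambda^k$, which suggests the estimator $Z_k^{1/k}$.

The sum (4.1) has exponentially many terms. To avoid them, orient each observed edge at random. Give it weight $1/(1+\sqrt\beta)$ in one direction and $1/(1-\sqrt\beta)$ in the other. The average and the product of these two weights both equal $1/q$. An edge crossed once, or once in each direction, therefore receives on average the weight that it has in (4.1).

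**Algorithm 1 (Estimator $\hat\lambda$).**

*Input:* $\tilde A$, $\beta$, and a number of repetitions $J$.

1. Set $k=\lceil\lambda(\tilde G)\sqrt{\log n}+\log n\rceil$.
2. Draw independent uniform signs $\eta_{xy}=-\eta_{yx}$ for $x<y$. Put $M_{xy}=\tilde A_{xy}/(1+\eta_{xy}\sqrt\beta)$ and $M_{xx}=0$, and compute $W_k=\mathbf 1^\top M^k\mathbf 1$.
3. Carry out step 2 independently $J$ times, and let $\bar W_k$ be the average.

*Output:* $\hat\lambda=\bar W_k^{1/k}$.

The cost is one eigenvalue computation and $Jk$ matrix–vector products.

**Theorem 2 (Arbitrary true networks).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\beta_0)$ such that, for every graph $G$ on $n$ vertices and every $J\ge n^C$,*
$$\mathbb P\Big(|\hat\lambda-\lambda|>C\big(\sqrt{\log n}+n\alpha\big)\Big)\le\varepsilon .$$

The hard part is to show that $\hat\lambda$ is not too small. At this walk length, second-moment bounds lose a power of $n$. We apply them only to short walks, and then join the short walks into long ones. The joints must be chosen with care, because two walks that meet deep inside a tree tend to share the edges leading to the meeting point. Supplement B finds suitable joints in every graph.

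### 4.2 Replicates

Replicates suppress false edges. The pairs present in all of $m$ replicates form a noisy copy of $G$ with error rates $\alpha^m$ and $1-q^m$. Since $q^m-\alpha^m\ge(1-\beta_0)^m$, Theorem 2 applies to this copy. Together with Theorem 1, it gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, fix $m\ge1$ and a known $\beta>0$, and suppose that $n\alpha^m=O(\sqrt{\log n})$. Then the minimax rate from $m$ replicates is $\sqrt{\log n}$. The threshold $1/\lambda$ can be estimated with vanishing relative error, uniformly over graphs with $\lambda\ge\ell_n$, if and only if $\ell_n/\sqrt{\log n}\to\infty$.*

For necessity, take $d$ to be a large multiple of $\log n$ in Theorem 1. Under edge-unbiased noise the condition on $\alpha$ holds whenever $\bar d=O(n^{1-1/m})$. A fixed number of replicates therefore covers each regime in Remark 1.

Without false edges, we can also determine the dependence on $\beta$ and $m$.

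**Theorem 3 (Missing edges only).** *Under Assumptions 1 and 2 with $\alpha=0$ and known $\beta$, there is an estimator based on $m$ replicates whose error on any graph is at most*
$$C(\varepsilon,\beta_0)\max\{1,\sqrt{\beta^m\log n}\}$$
*with probability at least $1-\varepsilon$. Hence the minimax rate is $\sqrt{\beta^m\log n}$ whenever this is at least one, with $\beta$ and $m$ allowed to vary with $n$.*

This estimator uses (4.1) directly, and we do not claim that it runs in polynomial time.

### 4.3 Unknown error rates

Given three replicates, we estimate $q$ by moments, in the manner of Chang et al. (2022). Let $\hat\theta_j$ be the fraction of pairs present in each of the first $j$ replicates. Let $\hat q$ be the larger root of
$$(\hat\theta_2-\hat\theta_1^2)x^2-(\hat\theta_3-\hat\theta_1\hat\theta_2)x+(\hat\theta_1\hat\theta_3-\hat\theta_2^2),\tag{4.2}$$
truncated to $[1-\beta_0,1]$. Set $\hat q=1$ if there are not two real roots.

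Now take the pairs present in all three replicates, and delete each independently with probability $1/2$. Run Algorithm 1 on the result, with $1-\hat q^3/2$ in place of $\beta$. The deletion keeps this parameter away from zero, where its square root is unstable.

**Theorem 4 (Unknown rates).** *Under Assumptions 1–3, for every $\varepsilon>0$ there is $C=C(\varepsilon,\beta_0,b_0)$ such that, for $J\ge n^C$, this estimator has error at most $C(\sqrt{\log n}+n\alpha^3)$ with probability at least $1-\varepsilon$. The bound is $O(\sqrt{\log n})$ if $\bar d=O(n^{2/3})$.*

## 5 Discussion

Hubs make the observed spectral radius unreliable, but they do not prevent accurate estimation. When false edges are sparse, losing a constant fraction of the contacts costs only $\sqrt{\log n}$ in accuracy, on every network.

The results have three limitations. First, the constants in the proofs, including the exponent in $J\ge n^C$, are very large, and we have not studied the estimator numerically. Second, we do not claim that the term $n\alpha$ in Theorem 2 is optimal when it dominates. Third, the target is the spectral threshold, which need not equal the critical value of a stochastic epidemic. For infections that confer immunity, the non-backtracking spectral radius is often a better guide (Karrer, Newman and Zdeborová, 2014), and our argument does not cover it.

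# Supplementary material

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\varepsilon$ and $\beta_0$, and also on $b_0$ in Section C.3. Since $n\ge3$, constant factors can be absorbed into $n^C$. We also use the following consequence of $(x/r)^r\le e^x$: for fixed positive $L,C_1,a$ and all $t\ge1$,
$$\sum_{r\ge1}L^{4r}(C_1t^2/r)^{ar}\le e^{O(t^2)}.\tag{S}$$

## A Lemmas on walks in an arbitrary graph

### A.1 Capacities and edge weights

The objects below are the usual Doob transform and capacity of a reversible chain (see Lyons and Peres, 2016).

Let $F$ be a graph with adjacency matrix $B$. Let $z\ge\lambda(F)+1$, and put
$$R=(zI-B)^{-1}=\sum_{l\ge0}z^{-l-1}B^l .$$
Let $u$ be a positive vector with $Bu\le zu$. Then $p(x,y)=B_{xy}u_y/(zu_x)$ defines a Markov chain with killing. From $x$, it follows a given walk $w$ ending at $y$ with probability $p(w)=z^{-|w|}u_y/u_x$. Define the *capacity* of a vertex and the *weight* of an edge by
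$$c(x)=\frac{u_x^2}{R_{xx}},\qquad \omega(xy)=\frac{u_xu_y}{\max\{c(x),c(y)\}}.$$
Order the vertices by capacity, breaking ties arbitrarily. A step is *descending* if it goes down in this order, and *ascending* otherwise.

One valid choice is $u=R\mathbf 1$. If $F$ has $n$ vertices, then $\|R\|\le1$ gives, for this choice,
$$1/z\le R_{xx}\le u_x\le\sqrt n,\qquad 1/z\le c(x)\le nz.\tag{A.1}$$

**Lemma 1.**

(i) *For all $x,y$, $\ R_{xy}\le u_xu_y/\max\{c(x),c(y)\}$.*

(ii) *For all $x$, $\ R_{xx}\sum_{y\sim x,\ u_y\le u_x}(u_y/u_x)^2\le4$.*

(iii) *If $f\ge0$ is a unit vector with $f^\top(zI-B)f\le4(z-\lambda(F))$, then $\sum_{xy\in E(F)}\omega(xy)f_xf_y\le8$.*

(iv) *Consider the probability that the chain started at $v$ makes the steps $(x_1,y_1),\dots,(x_l,y_l)$ in this order, not necessarily consecutively. It is at most $\prod_i\omega(x_iy_i)$ if all the steps are descending, and at most $\{c(y_l)/c(v)\}\prod_i\omega(x_iy_i)$ if all are ascending.*

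*Proof.* (i) The expected number of visits to $y$ from $x$ is $zR_{xy}u_y/u_x$. It is largest when $x=y$, so $R_{xy}\le u_xu_y/c(y)$. Now use symmetry.

(ii) Write each edge as $xy$ with $\rho_{xy}=u_y/u_x\le1$. Expanding the squares and using $Bu\le zu$ gives, for every vector $f$,
$$f^\top(zI-B)f\ \ge\ \sum_{xy}\frac{(f_y-\rho_{xy}f_x)^2}{\rho_{xy}}\ \ge\ \sum_{xy}(f_y-\rho_{xy}f_x)^2.\tag{A.2}$$
Take $f$ to be column $x$ of $R$. The left side equals $R_{xx}$, and $\|f\|^2\le R_{xx}$. Summing over the neighbors $y$ in (ii),
$$R_{xx}^2\sum_y\rho_{xy}^2\le2\sum_yf_y^2+2\sum_y(f_y-\rho_{xy}f_x)^2\le4R_{xx}.$$

(iii) Since $\omega(xy)\le\rho_{xy}R_{xx}$, the sum is at most
$$\sum_{xy}\rho_{xy}^2R_{xx}f_x^2+\sum_{xy}\rho_{xy}R_{xx}f_x\,|f_y-\rho_{xy}f_x|.$$
The first term is at most $4$ by (ii). By Cauchy–Schwarz, (ii) and (A.2), the second is at most $\{4\max_xR_{xx}\cdot f^\top(zI-B)f\}^{1/2}$. This is at most $4$, because $R_{xx}\le1/(z-\lambda(F))$.

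(iv) Put $y_0=v$. The expected number of occurrences of the sequence is
$$\prod_{i=1}^lR_{y_{i-1}x_i}\frac{u_{y_i}}{u_{y_{i-1}}}=\prod_{i=1}^lu_{x_i}u_{y_i}\cdot\frac{R_{y_{i-1}x_i}}{u_{y_{i-1}}u_{x_i}}.$$
By (i), the last fraction is at most $1/c(x_i)$ and at most $1/c(y_{i-1})$. Use the first bound for descending steps and the second for ascending steps. ∎

### A.2 Walks with many repeated edges

An *$r$-pairing* of a walk consists of $2r$ marked steps, numbered in time order, and a perfect matching $\sigma$ of $\{1,\dots,2r\}$ such that matched steps cross the same edge. A pair is *parallel* or *opposite* according to whether its two steps have the same direction. Its earlier step is *opening* and its later step is *closing*. The pairing is *regular* if at most $r/16$ of its pairs are opposite pairs of consecutive marks.

Let $\mathcal M_r$ be the set of matchings with $|\sigma(i+1)-\sigma(i)|=1$ for at least $3r/2$ indices $i$. Specify each $\sigma(i)$ as one more than its predecessor, one less, or one of at most $r/2$ freely chosen values. This gives
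$$|\mathcal M_r|\le9^r(2r)^{r/2}.\tag{A.3}$$

The next lemma reconnects a walk at its repeated edges, as in Kotzig's (1968) transformations of Euler tours.

**Lemma 2.** *Let $F$ have $n$ vertices, let $z\ge\lambda(F)$ be positive, and let $k\le\tau z$. The number of walks of length $k$ that have a regular $r$-pairing with $\sigma\notin\mathcal M_r$ is at most $nz^k(24e\tau^2/r)^{r/24}$.*

*Proof.* Delete the marked steps. This leaves segments $P_0,\dots,P_{2r}$, where $P_i$ lies between marks $i$ and $i+1$. Each segment has two ends, even if it is a single vertex.

A pair on the edge $xy$ leaves two ends at $x$ and two at $y$. To *splice* the pair is to join the two ends at $x$ and to join the two ends at $y$. The *diagram* of the pairing is $\sigma$ together with the list of its parallel pairs. It determines which ends are joined.

Splice every pair. The segments then form one path and some number $b$ of cycles. Let $b_1$ and $b_2$ count the cycles made of one and of two segments.

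- A cycle with one segment comes from an opposite pair of consecutive marks, so $b_1\le r/16$.
- A cycle made of $P_i$ and $P_{i'}$ forces $\{\sigma(i),\sigma(i+1)\}=\{i',i'+1\}$. It contributes both $i$ and $i'$ to the count defining $\mathcal M_r$, so $b_2\le3r/4$.

Counting segments gives $3b\le2r+2b_1+b_2$, and hence $b\le23r/24$.

As long as a cycle remains, some spliced pair has its two junctions in different components. Otherwise consecutive segments would always lie in the same component. At least one of these two components is a cycle, so restoring the two steps of that pair merges them. After $b$ such moves we have a single path, and $j=r-b\ge r/24$ pairs are still spliced.

The walk therefore has a $j$-pairing whose splicing produces a single walk of length $k-2j$. The original walk can be recovered from this shorter walk, the diagram of the $j$ pairs, and the lengths of the $2j+1$ segments. There are $(2j)!/j!$ diagrams and $\binom k{2j}$ choices of lengths. The count is thus at most
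$$\sum_{j\ge r/24}\frac{(2j)!}{j!}\binom k{2j}nz^{k-2j}\le nz^k\sum_{j\ge r/24}\frac{\tau^{2j}}{j!}.$$
For $r\ge24\tau^2$, the Poisson tail bound finishes the proof. For smaller $r$, the claimed bound exceeds the total number of walks. ∎

Let $D(w)$ be the number of steps of $w$ that repeat an earlier step in the same direction.

**Lemma 3.** *Put $t=\sqrt{\log n}$. Let $F$ have at most $n+1$ vertices, let $\lambda(F)+1\le z\le4n$, and let $k\le2tz$. For each $L\ge1$ there is a constant $C_L$ with $\sum_{|w|=k}L^{D(w)}\le n^{C_L}z^k$.*

*Proof.* Take $u=R\mathbf 1$. If $D(w)\ge4r$, then $w$ contains $2r$ disjoint parallel pairs. So $w$ or its reversal has an $r$-pairing of parallel pairs in which every marked step $(x,y)$ satisfies $u_y\le u_x$. Such a pairing is regular, and Lemma 2 handles the case $\sigma\notin\mathcal M_r$.

Fix $\sigma$, a starting vertex, and the times of the $r$ opening steps. We bound the probability that the chain $p$ has such a pairing. The matching prescribes which closing steps must occur after each opening step and before the next, and in what order.

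From any vertex, the probability of ever making a given step $(x,y)$ is at most $R_{xx}u_y/u_x$, by Lemma 1(i). Integrate backwards in time using the Markov property. Each closing step contributes this factor, which is a function of its opening step. On reaching that opening step, we average the factor over one transition of the chain. By Lemma 1(ii), the result is at most
$$\sum_{y\sim x,\ u_y\le u_x}\frac{u_y}{zu_x}\cdot R_{xx}\frac{u_y}{u_x}\le\frac4z .$$
Summing over the opening times, the probability is at most $\binom kr(4/z)^r\le(Ct/r)^r$.

By (A.1), every walk of length $k$ has $p(w)\ge n^{-C}z^{-k}$. Combining this with (A.3) and Lemma 2,
$$\#\{w:|w|=k,\ D(w)\ge4r\}\le n^Cz^k\big\{(Ct^2/r)^{r/2}+(Ct^2/r)^{r/24}\big\}.$$
Now apply (S). ∎

## B Lower tail of the weighted walk count

In this section $\alpha=0$. For a walk $w$ in $G$, put
$$\xi(w)=q^{-|E(w)|}\,I\{w\text{ lies in }\tilde G\}.$$
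Then $\mathbb E\xi(w)=1$ and $Z_k=\sum_{|w|=k}\xi(w)$. Let $s$ and $t$ satisfy
$$1\le s\le t,\qquad st=\log n,\qquad\beta t^2\le\log n.\tag{B.1}$$
The main case is $s=t=\sqrt{\log n}$. In every case $t\le\log n\le t^2$.

**Proposition 1.** *There is $C=C(\varepsilon,\beta_0)$ such that, if $\lambda\ge Cs$, then with probability at least $1-\varepsilon$,*
$$Z_k\ge n^{-C}\lambda^k\qquad\text{for all }1\le k\le3t\lambda.$$

The proof occupies the rest of this section. Let $K$ be a large constant, to be fixed in Section B.3, and assume $\lambda\ge10Ks$.

### B.1 Choice of the joints

Apply Section A.1 to $G$ with $z=\lambda+5Ks$ and $u=R\mathbf 1$. This defines $p$, $c$ and $\omega$. By (A.1), any two capacities differ by a factor of at most $nz^2\le n^4$. Let $G_j$ be the subgraph induced by
$$\{x:\ c(x)\le e^{-jt}\textstyle\max_yc(y)\}.$$
Then $G_0=G$, and $G_j$ is empty for $j>4s$. So $\lambda(G_j)$ falls from $\lambda$ to zero in at most $5s$ steps, and there is a first $j$ with $\lambda(G_j)-\lambda(G_{j+1})\ge K$.

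Let $F$ be a connected component of $G_j$ with spectral radius $\mu=\lambda(G_j)$. Let $B$ be its adjacency matrix and $\phi$ its positive unit top eigenvector. Let $T$ be the set of vertices of $F$ that are not in $G_{j+1}$. Then
$$\mu\ge\lambda-5Ks\ge\lambda/2\ge5K,\qquad\lambda(F-T)\le\mu-K,\tag{B.2}$$
$$c(x)\le e^tc(v)\qquad\text{for all }x\in F,\ v\in T.\tag{B.3}$$
Property (B.2) will make walks visit $T$ often. Property (B.3) will limit the overlap between walks joined in $T$.

Apply Section A.1 a second time, to $F$, with $\zeta=\mu+K$ in place of $z$ and $\phi$ in place of $u$. Denote the resulting objects by $R'$, $p'$ and $\omega'$. Extending $\phi$ by zero, we have $\phi^\top(zI-A)\phi=z-\mu\le2(z-\lambda)$. Lemma 1(iii) therefore applies to $\phi$ in both systems, and gives
$$\sum_{xy\in E(F)}\{\omega(xy)+\omega'(xy)\}\phi_x\phi_y\le16.\tag{B.4}$$

### B.2 Blocks

Let $h_x/\phi_x$ be the probability that the chain $p'$ from $x$ visits $T$, time zero included. For $x\in T$, let $\psi(x)>0$ be the probability that it never returns to $T$. Put $\psi=0$ off $T$. Conditioning on the first step shows that $g=(\zeta I-B)h$ satisfies $g_x=\zeta\phi_x\psi(x)$. Since $h=\phi$ on $T$,
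$$\Theta:=g^\top h=g^\top\phi=Kh^\top\phi.$$
The vector $\phi-h$ vanishes on $T$ and satisfies $(\zeta I-B)(\phi-h)=K\phi$ off $T$. By (B.2), $\|\phi-h\|\le K/(2K)$. Hence $\Theta\ge K/2$.

A *block* is a walk in $F$ with both ends in $T$. For a block $\gamma$ from $x$ to $y$, put
$$\nu(\gamma)=\frac{g_xg_y}{\Theta\,\zeta^{|\gamma|+1}}=\pi(x)\,p'(\gamma)\,\psi(y),\qquad\text{where }\pi(x)=\frac{g_x\phi_x}{\Theta}.$$
Thus $\nu$ is the law of the chain $p'$ started from $\pi$ and stopped at its last visit to $T$. It is invariant under reversal. We need three facts about it.

*Length.* For even $l\le4\mu/K$, we have $g^\top B^lg\ge\Theta^2\mu^l$, and so
$$\nu(|\gamma|=l)\ge\Theta\mu^l/\zeta^{l+1}\ge e^{-4}K/(4\mu).$$
The interval $[\mu/K,4\mu/K]$ contains at least $\mu/K$ even integers. It therefore contains $|\gamma|$ with probability at least $1/250$.

*Edge weight.* Since $R'g=h$, the expected number of steps $(x,y)$ is $h_xh_y/\Theta\le2\phi_x\phi_y/K$. By (B.4), the sum of $\omega+\omega'$ over $E(\gamma)$ has mean at most $64/K$.

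*Escape probabilities.* The expected number of visits to $x$ is $\zeta h_x^2/\Theta$. So the sum of $\psi$ along $\gamma$, counting repeated visits, has mean $g^\top\phi/\Theta=1$.

Call a block *admissible* if

- its length lies in $[\mu/K,\,4\mu/K]$;
- the sum of $\omega+\omega'$ over $E(\gamma)$ is at most $K^{-1/2}$;
- the sum of $\psi$ along it is at most $1000$.

Admissibility is invariant under reversal. By Markov's inequality, it has $\nu$-probability at least $1/500$ when $K$ is large.

### B.3 Second moment for one block

Let $X$ be the sum of $\nu(\gamma)\xi(\gamma)$ over admissible blocks, so that $\mathbb EX\ge1/500$.

Fix an admissible $\gamma$, and draw $\gamma'$ from $\nu$. If they share $i$ edges, then $\mathbb E\xi(\gamma)\xi(\gamma')=q^{-i}$. In that case $\gamma'$ or its reversal makes at least $\lceil i/2\rceil$ steps on $E(\gamma)$ that are descending in the primed system. By Lemma 1(iv), summed over sequences of such steps, this has probability at most $2(K^{-1/2})^{\lceil i/2\rceil}$. Hence
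$$\operatorname{Var}X\le2\sum_{i\ge1}(1-\beta_0)^{-i}K^{-i/4}.$$
Fix $K=K(\varepsilon,\beta_0)$ so large that Chebyshev's inequality gives
$$\mathbb P(X\ge1/1000)\ge1-\varepsilon/3.\tag{B.5}$$

### B.4 Joining blocks

Let $N$ be an even integer in $[6Kt,8Kt]$. A *string* is a sequence $\Gamma=(\gamma_1,\dots,\gamma_N)$ of admissible blocks in which $\gamma_a$ runs from $v_{a-1}$ to $v_a$. Its concatenation $w(\Gamma)$ has length between $3t\lambda$ and $32t\mu$. Put
$$Q(\Gamma)=\pi(v_0)\prod_{a=1}^N\frac{\nu(\gamma_a)}{\pi(v_{a-1})}=\pi(v_0)\prod_{a=1}^Np'(\gamma_a)\psi(v_a).$$
The total mass of $Q$ is at most one.

For $x,y\in T$, let $\Lambda_{xy}$ be the sum of $\nu(\gamma)\xi(\gamma)/\sqrt{\pi(x)\pi(y)}$ over admissible blocks from $x$ to $y$. The matrix $\Lambda$ is symmetric, and $\sqrt\pi$ is a unit vector with $\sqrt\pi^\top\Lambda\sqrt\pi=X$. Since $N$ is even, Jensen's inequality for the spectral measure gives
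$$\sum_\Gamma Q(\Gamma)\prod_a\xi(\gamma_a)=\sqrt\pi^\top\Lambda^N\sqrt\pi\ \ge\ X^N.\tag{B.6}$$

We next compare $Q$ with the original chain $p$. Let $k=|w(\Gamma)|$. Then
$$\pi(v_0)\prod_ap'(\gamma_a)=\frac{g_{v_0}\phi_{v_N}}{\Theta}\,\zeta^{-k}\le2n\zeta^{-k},\qquad\Big(\frac z\zeta\Big)^k\le\Big(1+\frac{10Ks}\mu\Big)^{32t\mu}\le n^C.$$
Using (A.1) for the second inequality below, we obtain
$$Q(\Gamma)\le n^Cz^{-k}\prod_{a=1}^N\psi(v_a)\le n^C\prod_{a=1}^Np(\gamma_a)\psi(v_a).\tag{B.7}$$

A string is determined by its concatenation $w$ and the set of times at which its blocks end. If $w$ comes from a string, the sum of $\prod_a\psi(v_a)$ over all such sets is at most $\prod_i(1+\psi(w_i))\le e^{1000N}\le n^C$. Therefore
$$\sum_{\Gamma:\ w(\Gamma)=w}Q(\Gamma)\le n^Cz^{-|w|}.\tag{B.8}$$

### B.5 Overlap between blocks

In (B.6), an edge is reweighted once for every block that uses it. The excess is
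$$S(\Gamma)=\sum_a|E(\gamma_a)|-|E(w(\Gamma))|,$$
so that $\prod_a\xi(\gamma_a)=q^{-S(\Gamma)}\xi(w(\Gamma))$.

**Lemma 4.** *With $L=e/(1-\beta_0)$, we have $\sum_\Gamma Q(\Gamma)L^{S(\Gamma)}\le e^{Ct^2}$.*

*Proof.* Let $r\ge16N$, and suppose $S(\Gamma)\ge4r$. For an edge lying in $i$ blocks, take its first crossing in each of them and form $\lfloor i/2\rfloor$ pairs. This gives at least $2r$ disjoint pairs. Keep $r$ of them whose closing steps have the same type, meaning all descending or all ascending with respect to $c$.

The two steps of each pair lie in different blocks. So fewer than $N$ pairs consist of consecutive marks, and the pairing is regular. By (B.8) and Lemma 2, summed over the possible lengths, the strings with such a pairing and $\sigma\notin\mathcal M_r$ have $Q$-mass at most $n^C(Ct^2/r)^{r/24}$.

For the remaining strings we need an estimate for one block. Fix $v\in T$ and $l\ge0$ steps of the same type, on edges $e_1,\dots,e_l$ of $F$. Summing over admissible blocks from $v$ that contain these steps in order, we claim that
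$$\sum_\gamma p(\gamma)\,\psi(\text{end of }\gamma)\le1000\,e^t\prod_{i=1}^l\omega(e_i).\tag{B.9}$$
To see this, run the chain $p$ from $v$, and add up $\psi$ at the ends of all initial segments that are such blocks. The left side is the mean of this sum. The sum is at most $1000$, because the longest of these segments is admissible. It is zero unless the chain makes the prescribed steps in order. Lemma 1(iv) and (B.3) now give (B.9).

Fix $\sigma$, the type, and the number of marks in each block. These data determine the number $r_a$ of opening steps in block $a$. Use the last bound in (B.7), and sum over the blocks and their opening steps in the order $\gamma_N,\gamma_{N-1},\dots,\gamma_1$. At block $a$ there are two sums to perform.

1. Each opening step carries a factor $\omega(e)$, left by its closing step in a later block. The opening steps are first crossings, so they are specified by a set of $r_a$ edges of $\gamma_a$. Since $\sum_{e\in E(\gamma_a)}\omega(e)\le1$, the sum over these sets is at most $1/r_a!$.
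2. The closing steps and their order are prescribed by the earlier blocks. By (B.9), the sum over $\gamma_a$ contributes at most $1000e^t$ and leaves a factor $\omega(e)$ for each closing step.

The resulting mass is at most
$$n^C(1000e^t)^N\prod_a\frac1{r_a!}\le e^{Ct^2}\frac{N^r}{r!}\le e^{Ct^2}(Ct/r)^r.$$
There are two types and at most $2^{2r+N}$ allocations of marks to blocks. Summing over these, and over $\sigma\in\mathcal M_r$ by (A.3), we get
$$Q(S\ge4r)\le e^{Ct^2}\big\{(Ct^2/r)^{r/2}+(Ct^2/r)^{r/24}\big\}.$$
Strings with $S<64N$ contribute at most $L^{64N}\le e^{Ct^2}$. The lemma follows from (S). ∎

### B.6 Proof of Proposition 1

By Lemma 4, strings with $S>S_0$ contribute at most $e^{Ct^2-S_0}$ in expectation to the left side of (B.6). Take $S_0$ to be a sufficiently large constant multiple of $t^2$. With probability at least $1-\varepsilon/3$, their contribution is then at most $1000^{-N}/2$. On this event and the event in (B.5),
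$$\sum_\Gamma Q(\Gamma)\xi(w(\Gamma))\ge\tfrac12\,1000^{-N}q^{S_0}\ge n^{-C}.$$
The last step uses $\log(1/q)\le\beta/(1-\beta_0)$ and (B.1). By (B.8) and $z\ge\lambda$, there is some $k'\in[3t\lambda,32t\lambda]$ with $Z_{k'}\ge n^{-C}\lambda^{k'}$.

By Markov's inequality, with probability at least $1-\varepsilon/3$ we also have $Z_l\le n^C\lambda^l$ for all $0\le l\le3t\lambda$. Cutting a walk into pieces cannot decrease the product of the weights $\xi$, so $Z_{k+l}\le Z_kZ_l$.

Given $1\le k\le3t\lambda$, write $k'=ak+l$ with $a\ge1$ and $0\le l<k$. Then
$$(Z_k/\lambda^k)^a\ge\frac{Z_{k'}/\lambda^{k'}}{Z_l/\lambda^l}\ge n^{-C}.$$
Hence $Z_k\ge n^{-C}\lambda^k$. ∎

## C Proofs of theorems for the estimator

Each proof intersects a bounded number of events, and we adjust $\varepsilon$ accordingly.

### C.1 Proof of Theorem 3

We begin with an observation that is also used for Theorem 2. Let $\alpha=0$, assume (B.1), and put
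$$\hat k=\lceil t\lambda(\tilde G)+\log n\rceil\le k^*=\lceil t\lambda+\log n\rceil.$$
If $\lambda\ge s$, then $k^*\le3t\lambda$. Suppose that nonnegative statistics $Y_k$ satisfy, for all $1\le k\le k^*$,
$$Y_k\le n^C(\lambda+3s)^k,\qquad\text{and}\qquad Y_k\ge n^{-C}\lambda^k\ \text{ if }\lambda\ge Cs.\tag{C.1}$$

Let $f$ be a unit top eigenvector of $A$. Then $f^\top\tilde Af$ has mean $q\lambda$ and variance at most $1/2$. So with probability at least $1-\varepsilon$, we have $\lambda(\tilde G)\ge q\lambda-C$ and therefore $\hat k\ge t(\lambda+s)/C$. On this event $(\log n)/\hat k\le Cs/(\lambda+s)$, and taking roots in (C.1) gives
$$\big|Y_{\hat k}^{1/\hat k}-\lambda\big|\le Cs.\tag{C.2}$$
When $\lambda<Cs$, the lower half of (C.2) needs only $Y_{\hat k}\ge0$.

For Theorem 3, replace $\tilde G$ by the union of the replicates, which misses each edge with probability $\beta^m$. The choices $s=\max\{1,\sqrt{\beta^m\log n}\}$ and $t=(\log n)/s$ satisfy (B.1) for this error rate. Markov's inequality and Proposition 1 give (C.1) for $Y_k=Z_k$, so (C.2) applies. The matching lower bound is Theorem 1. ∎

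### C.2 Proof of Theorem 2

First let $\alpha=0$, and take $s=t=\sqrt{\log n}$. We verify (C.1) for $Y_k=\bar W_k$.

On an observed edge, $M_{xy}$ has conditional mean $1/q$, and $M_{xy}M_{yx}=1/q$. For $a\ge b\ge0$ with $a\ge1$, Jensen's inequality gives $\mathbb E(M_{xy}^aM_{yx}^b\mid\tilde G)\ge q^{-a}\ge1/q$. Hence
$$\mathbb E(W_k\mid\tilde G)\ge Z_k.\tag{C.3}$$

Unconditionally, $\mathbb EM_{xy}=\mathbb EM_{xy}M_{yx}=1$ on every true edge, and $M_{xy}\le L=1/(1-\sqrt{\beta_0})$. Therefore
$$\mathbb EM_{xy}^aM_{yx}^b\le L^{(a-1)_++(b-1)_+}.$$
Expand $W_k^2$ as a sum over pairs of walks. Fix the end of the first walk and the start of the second, and add one new vertex adjacent to both. This raises the spectral radius by at most $\sqrt2$. It turns each such pair into a distinct walk $w$ of length $2k+2$, and the pair contributes at most $L^{D(w)}$ to $\mathbb EW_k^2$. Lemma 3 with $z=\lambda+3t$, summed over the $n^2$ choices of the two vertices, gives
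$$\mathbb EW_k^2\le n^C(\lambda+3t)^{2k},\qquad k\le k^*.\tag{C.4}$$

Markov's inequality and a union bound now give the upper half of (C.1). If $\lambda\ge t$, then $(\lambda+3t)^k\le n^9\lambda^k$ for $k\le k^*$. So (C.4) implies
$$\mathbb E\{\bar W_k-\mathbb E(W_k\mid\tilde G)\}^2\le n^C\lambda^{2k}/J.$$
Suppose $J$ is at least a sufficiently large power of $n$. Then Chebyshev's inequality, a union bound over $k$, (C.3) and Proposition 1 give the lower half of (C.1). The theorem for $\alpha=0$ follows from (C.2).

For general $\alpha$, let $H$ be an Erdős–Rényi graph on $V$ with edge probability $\alpha/q\le1$. Keeping each edge of $G\cup H$ with probability $q$ produces exactly the law of $\tilde G$. Conditionally on $H$, the case just proved shows that $\hat\lambda$ is within $C\sqrt{\log n}$ of $\lambda(G\cup H)$ with probability at least $1-\varepsilon$. Also
$$\lambda\le\lambda(G\cup H)\le\lambda+\lambda(H).$$

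We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let a symmetric $n\times n$ matrix have independent centered entries above the diagonal, bounded by one in absolute value, with zero diagonal and row sums of variances at most $v$. Then its expected norm is $O(\sqrt v+\sqrt{\log n})$. It follows that $\mathbb E\lambda(H)\le C(n\alpha+\sqrt{\log n})$, and Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 4

If $E$ is empty, then $\alpha=0$ and the estimator is zero. Otherwise put $\delta=|E|/\binom n2\le1/2$. The mean of $\hat\theta_j$ is
$$\theta_j=\delta q^j+(1-\delta)\alpha^j\le(1+b_0)\delta,$$
and its variance is at most $\theta_j/\binom n2\le(1+b_0)\delta^2/|E|$. With $\theta_j$ in place of $\hat\theta_j$, the polynomial (4.2) equals
$$\delta(1-\delta)(q-\alpha)^2(x-q)(x-\alpha).$$

Divide both polynomials by $\delta$. With probability at least $1-\varepsilon$, their coefficients then differ by at most $C|E|^{-1/2}$. The true leading coefficient is at least $(1-\beta_0)^2/2$, and the true roots are at least $1-\beta_0$ apart. The quadratic formula gives $|\hat q-q|\le C|E|^{-1/2}$ once $|E|$ exceeds a constant. For smaller $|E|$, the same bound holds by truncation.

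The graph passed to Algorithm 1 has error rates $\alpha^3/2$ and $1-q^3/2$. Let $\lambda^\circ$ be the output obtained with the true $q$ and the same random signs. Theorem 2 gives $|\lambda^\circ-\lambda|\le C(\sqrt{\log n}+n\alpha^3)$ with probability at least $1-\varepsilon$.

Both $1-q^3/2$ and $1-\hat q^3/2$ lie in a fixed compact subset of $(0,1)$. Replacing one by the other leaves $k$ unchanged and multiplies each entry of $M$ by a factor between $e^{-C|\hat q-q|}$ and $e^{C|\hat q-q|}$. The output changes by a factor in the same range. Hence $|\hat\lambda-\lambda^\circ|\le C\lambda^\circ|E|^{-1/2}$, and the theorem follows from $\lambda\le\sqrt{2|E|}$. ∎

## D Proof of Theorem 1

We use the standard method of mixtures (Ingster and Suslina, 2003). Put $b=\beta^m$.

*Reduction.* As measures, $\text{Bernoulli}(1-\beta)\ge\beta\cdot\text{Bernoulli}(\alpha)$. So the law of the $m$ observations on a true edge is a mixture that gives weight $b$ to their law on a non-edge. The data can therefore be simulated from one copy of $G$ in which each edge is hidden with probability $b$ and no edge is added. It suffices to prove the bound for that observation.

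*Construction.* Let $\Delta=\lfloor\sqrt{bd\log n}/4\rfloor$. Then $\Delta\to\infty$ and $\Delta\le bd/4$. Take two batches of $L=\lfloor n/(8d+2)\rfloor$ disjoint groups, each consisting of a center and $4d$ other vertices. Leave the remaining vertices isolated.

In a baseline graph, each center is joined to a uniformly random set of $D$ vertices of its group, where $D=2d$ in the first batch and $D=d$ in the second. Under prior $\Pi_i$, one uniformly chosen group in batch $i$ has $D+\Delta$ leaves instead. All graphs under $\Pi_1$ and $\Pi_2$ have the same number of edges. Their spectral radii are $\sqrt{2d+\Delta}$ and $\sqrt{2d}$, respectively. These differ by at least
$$\Delta/(3\sqrt d)=(1-o(1))\sqrt{b\log n}/12.$$

*Indistinguishability.* In any group, the set of visible leaves is uniform given its size. In the enlarged group, the number $Y$ of hidden leaves is $\text{Binomial}(D+\Delta,b)$. By Chebyshev's inequality, the event $Y\ge b(D+\Delta)-\Delta$ has probability $1-O(1/\log n)$. On this event, the likelihood ratio against a baseline group is
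$$\prod_{i=0}^{\Delta-1}\frac{b(D+\Delta-i)}{Y-i}\le\Big(1-\frac{2\Delta}{bd}\Big)^{-\Delta}\le e^{4\Delta^2/(bd)}\le n^{1/4}.$$

Conditioning on the event changes the law by $o(1)$ in total variation, and leaves a likelihood ratio of at most $2n^{1/4}$. Averaging over the $L$ possible groups gives a chi-squared divergence from the baseline of at most $2n^{1/4}/L$. This tends to zero because $d\le\sqrt n$.

The laws of the observation under $\Pi_1$ and $\Pi_2$ are thus both within $o(1)$ of the baseline in total variation, and hence within $o(1)$ of each other. Every test between them has average error probability at least $1/2-o(1)$. For large $n$, an estimate within $\sqrt{b\log n}/30$ of $\lambda$ identifies the prior, and the theorem follows. ∎
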